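# The Exact Order of the $q$-Loss Sample Complexity in Terms of the Smallest Risk

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to constant factors, the worst-case sample complexity of learning with the $q$-loss over classes whose empirical $L_2$ entropy is polynomial with exponent $p$. The answer is a function of the accuracy $\varepsilon$, the confidence $\delta$, and a bound $L$ on the smallest risk in the class. It holds for all $1<q<\infty$ and $p\ne2$, and the class need not be convex. For $p<\min\{2,q\}$ it is $\varepsilon^{-1}((L/\varepsilon)^{p/2}+\log(1/\delta))$, and its form changes at $p=q$. The upper bound is attained by one learning rule, which takes values in the convex hull of the class and knows none of $p,L,\varepsilon,\delta$.**

***Index Terms*—Bagging, covering numbers, learning sample complexity, leave-one-out estimates, small-loss bounds.**

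## I. Introduction

This paper asks how many observations are needed for learning with the $q$-loss, given the growth rate of the covering numbers of a class and a bound on the smallest risk in it.

Let $G$ be a class of functions from $\Omega$ to $[0,1]$, let $(X,Y)$ have an unknown distribution on $\Omega\times[0,1]$, and fix $1<q<\infty$. The case $Y=T(X)$ of a target function $T$ is included. Put
$$R(f)=\mathbb E|f(X)-Y|^q,\qquad R^*=\inf_{g\in G}R(g).$$
A learning rule maps $n$ independent copies of $(X,Y)$ to a function $\hat f$. Let $\mathcal C^q_G(\varepsilon,\delta,L)$ be the least $n_0\ge1$ for which some rule satisfies
$$\Pr\{R(\hat f)\ge R^*+\varepsilon\}\le\delta \tag{1.1}$$
for all $n\ge n_0$ and all distributions with $R^*\le L$. Thus $L=0$ is the noise-free problem, and $L=1$ imposes no restriction. The size of $G$ is measured by
$$H(\rho)=\sup_n\sup_{\mu_n}\log N(\rho,G,L_2(\mu_n)),$$
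where $N$ denotes covering numbers and $\mu_n$ ranges over empirical measures.

Suppose that $H(\rho)\le\gamma\rho^{-p}$ with $p<2$. The main result of Mendelson [14, Theorems 4.1 and 4.2] is that the sample complexity is
$$O\big(\varepsilon^{-\max\{1,\,2-2/q\}(1+p/2)}\log(2/\delta)\big), \tag{1.2}$$
provided that either $T\in G$, or $G$ is closed and convex and $q\ge2$.

Later work improved (1.2) in two directions. The first uses the curvature of the loss, as in the theory of local Rademacher averages [5]. For $q=2$, Rakhlin, Sridharan, and Tsybakov [17] obtained the order $\varepsilon^{-(1+p/2)}$ without convexity and showed that it is optimal when $L=1$. They also proved the upper bound $\varepsilon^{-p}$ for $p>2$. Vijaykumar [20] used exponential concavity to extend the squared-loss rates to every $q>1$. These rates do not improve as $L$ decreases.

The second direction uses the smallness of $L$. For smooth losses, which include $q\ge2$, the theorem of Srebro, Sridharan, and Tewari [18] gives the order $(L+\varepsilon)/\varepsilon^2$ when $p<2$, up to logarithmic factors. This bound makes no use of curvature.

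For binary classification, the exact dependence on $L$ was recently found by Mathiasen, Qian, and Zhivotovskiy [13]. We find it for the $q$-loss. Set
$$\beta=\max\Big\{\frac p2,\;p-1\Big\},\qquad 
\Psi(r)=\begin{cases}1,&p<q,\\ \log(e/r),&p=q,\\ r^{1-p/q},&p>q.\end{cases}$$

*Theorem 1.1:* Let $1<q<\infty$, $p>0$, $p\neq2$, and $\gamma\ge1$. For $0\le L\le1$, $0<\varepsilon\le1$, and $0<\delta\le1/4$, put $r=\max\{L,\varepsilon\}$ and
$$n^*=\frac1\varepsilon\left(\gamma\,\Psi(r)\Big(\frac r\varepsilon\Big)^{\beta}+\log\frac1\delta\right).$$

1) For every class $G$ there is a rule with values in $\operatorname{conv}(G)$, depending only on $G$ and $q$, with the following property. If $H(\rho)\le\gamma\rho^{-p}$ for all $\rho>0$, $R^*\le L$, and $n\ge C_{p,q}n^*$, then (1.1) holds.

2) If $\varepsilon\le c_{p,q}$, there is a compact convex class $G$ on a finite set such that $H(\rho)\le\gamma\rho^{-p}$ for all $\rho>0$ and $\mathcal C_G^q(\varepsilon,\delta,L)\ge c_{p,q}n^*$.

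When $G$ is convex, the rule takes its values in $G$, as required in [14]. Without convexity, some enlargement of $G$ is unavoidable [11]. For $p<\min\{2,q\}$, the first part says that with probability at least $1-\delta$,
$$R(\hat f)-R^*\le C_{p,q}\left((R^*)^{\frac p{2+p}}\Big(\frac\gamma n\Big)^{\frac2{2+p}}+\frac{\gamma+\log(1/\delta)}n\right).$$

At $L=1$ the upper bound has the known order. The gain is for smaller $L$. When $p<2\le q$, the leading term of $n^*$ improves on [17], [20] by the factor $r^{p/2}$, and on [18] by the factor $(\varepsilon/r)^{1-p/2}$. For example, take $p=1$, $q=4$, and $L=\sqrt\varepsilon$. Then (1.2) gives $\varepsilon^{-9/4}$, both later approaches give $\varepsilon^{-3/2}$, and the true order is $\varepsilon^{-5/4}$.

At $L=0$ and fixed $\delta$, the order is $\varepsilon^{-1}$, $\varepsilon^{-1}\log(1/\varepsilon)$, or $\varepsilon^{-p/q}$, according as $p<q$, $p=q$, or $p>q$. A transition at the same point was found in [8] for noise-free online learning of Lipschitz functions.

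Our rule repeatedly moves a current function $f$ a short distance toward an average of empirical minimizers, computed on subsamples. Several of its ingredients are known.

- Averaging over subsamples is Breiman's bagging [7]. Voting is known to remove logarithmic factors in classification [2], [10]. Leave-one-out analyses of subsample averages appear in [9], [13], [16], of which [9] and [13] are closest to ours.
- We pass from a leave-one-out estimate to a deviation bound by the forward and backward martingales of [1], as is also done in [9], [13].
- Moving along segments and using midpoints to compensate for nonconvexity comes from [4], [15]. Rademacher averages with a negative quadratic term come from [12].
- Lemma 2.2 is a quantitative form of an argument in [3].

The main new step is Theorem 3.2, a leave-one-out inequality that retains the curvature of the loss. To prove it, we group the sample points by the size of the residual $Y-f(X)$ and apply the entropy bound to each group separately. Predictions that are much larger than the residual are controlled by using the averaged prediction itself as a weight.

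Section II contains two estimates for Rademacher processes, and Section III derives the leave-one-out inequality. The two parts of Theorem 1.1 are proved in Sections IV and V. Section VI gives examples.

We end with some conventions. To avoid measurability questions, the upper bound is proved for countable $G$. This covers every class whose members are pointwise limits of sequences from a countable subclass. We write $[t]=\{1,\dots,t\}$, and a *dyadic* number is one of $1,1/2,1/4,\dots$. For real $u,\xi$, put
$$b(u,\xi)=u^2\max\{|u|,|\xi|\}^{q-2},\qquad b(0,0)=0.$$
The letters $C,c$ denote positive constants that may change between occurrences. They depend only on $q$ unless stated otherwise.

## II. Rademacher Estimates

Fix $0<\varepsilon\le r\le1$. Let $\mathcal S$ be the set of dyadic $s$ with $s^q>\varepsilon$, and for $s\in\mathcal S$ put $\eta_s=\varepsilon/\min\{r,s^q\}\le1$. The complexity of $G$ will enter through
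$$\Gamma=\Gamma(\varepsilon,r)=\sum_{s\in\mathcal S}s^q\left[\frac1{\eta_s}\Big(\int_{\eta_s/4}^{\sqrt{\eta_s}}\sqrt{H(s\tau)}\,d\tau\Big)^2+H\Big(\frac s{16}\Big)\log^2\frac e{\eta_s}\right], \tag{2.1}$$
which we may assume to be finite.

In this section and the next, we fix $f:\Omega\to[0,1]$, points $x_1,\dots,x_t$, and numbers $\xi_1,\dots,\xi_t\in[-1,1]$. Put
$$U=\{(g(x_i)-f(x_i))_{i\le t}\mid g\in G\}\subset[-1,1]^t,$$
and for $\zeta\in\mathbb R^t$ put
$$\mathcal E(\zeta)=\varepsilon t+\frac\varepsilon r\sum_{i=1}^t|\zeta_i|^q+\Gamma .$$
The only randomness is a uniformly distributed subset $I\subset[t]$. Let $\sigma_i=1$ for $i\in I$ and $\sigma_i=-1$ otherwise.

We use two standard maximal inequalities. If $\theta>0$ and $\mathbb Ee^{\theta V_j}\le1$ for $j\le k$, then
$$\mathbb E\max_{j\le k}V_j\le\theta^{-1}\log k. \tag{2.2}$$
Also, $\mathbb E\max_{j\le k}\langle\sigma,y^j\rangle\le\sqrt{2\log k}\,\max_j|y^j|$, where $|\cdot|$ is the Euclidean norm.

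### A. Values Comparable to the Residual

*Lemma 2.1:* Let $\phi:\mathbb R\to\mathbb R$ be bounded and Lipschitz with $\phi(0)=0$, and let $a>0$. Then
$$\mathbb E\sup_{u\in U}\Big[\sum_{i:\,\xi_i\neq0}\sigma_i|\xi_i|^q\phi(u_i/\xi_i)-a\sum_{i\in I}b(u_i,\xi_i)\Big]\le C_{q,\phi,a}\,\mathcal E(\xi).$$

*Proof:* Constants in this proof may depend on $\phi$ and $a$. Put $w(v)=\min\{v^2,1\}$ and $\psi=\phi-aw/2$. Choose $A\ge1$ bounding both $|\psi|$ and its Lipschitz constant, so that $\psi^2\le A^2w$. Since $b(u,\xi)\ge|\xi|^qw(u/\xi)$ and $\mathbf 1_{\{i\in I\}}=(1+\sigma_i)/2$, the expression in brackets is at most
$$\sum_{i:\,\xi_i\ne0}|\xi_i|^q\Big(\sigma_i\psi(u_i/\xi_i)-\frac a2w(u_i/\xi_i)\Big).$$
For $s\in\mathcal S$ let $J_s=\{i\mid s/2<|\xi_i|\le s\}$. The indices outside these sets contribute at most $A\varepsilon t$.

Fix $s$ with $J_s$ nonempty, and write $k=|J_s|$, $\eta=\eta_s$, and $\theta=a/(2A^2)$. For $i\in J_s$ put $y_i=(|\xi_i|/s)^q\psi(u_i/\xi_i)$. The contribution of $J_s$ is at most $s^q(\langle\sigma,y\rangle-\theta|y|^2)$.

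Each $y_i$ is a $(2A/s)$-Lipschitz function of $g(x_i)$. Covering $G$ for the empirical measure on $(x_i)_{i\in J_s}$ therefore gives, for each $\tau>0$, a Euclidean $2A\tau\sqrt k$-cover of the vectors $y$ with at most $e^{H(s\tau)}$ elements.

Let $\tau_l=2^{-l}\sqrt\eta$, and let $m$ be the first index with $\tau_m\le\eta$. Then $\tau_m>\eta/2$. If $y^l$ approximates $y$ in the cover corresponding to $\tau_l$, then
$$\langle\sigma,y\rangle-\theta|y|^2\le\Big(\langle\sigma,y^0\rangle-\frac\theta2|y^0|^2\Big)+\theta|y-y^0|^2+\sum_{l=1}^m\langle\sigma,y^l-y^{l-1}\rangle+\sqrt k\,|y-y^m|.$$
By (2.2), the expected supremum of the first term is at most $H(s\tau_0)/\theta$. The second and fourth terms are at most $C\eta k$. The $l$th increment has norm at most $6A\tau_l\sqrt k$ and takes at most $e^{2H(s\tau_l)}$ values. Put
$$Q=\sum_{l=0}^m\tau_l\sqrt{H(s\tau_l)}\le2\int_{\eta/4}^{\sqrt\eta}\sqrt{H(s\tau)}\,d\tau .$$
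Since $H(s\tau_0)\le Q^2/\eta$, we obtain
$$\mathbb E\sup_y\big(\langle\sigma,y\rangle-\theta|y|^2\big)\le C\big(Q^2/\eta+\eta k+\sqrt k\,Q\big)\le C\big(Q^2/\eta+\eta k\big).$$
Multiply by $s^q$ and sum over $s$. The claim follows because $s^q\eta_s\le\varepsilon+2^q(\varepsilon/r)|\xi_i|^q$ for every $i\in J_s$. □

### B. Large Values

The following combinatorial fact is proved in the Appendix.

*Lemma 2.2:* Let $J\subset[t]$, $\rho>0$, and $0<\nu\le1$. There is a family $\mathcal D$ of subsets of $J$ with
$$\log|\mathcal D|\le2\nu|J|+32H(\rho/16)\log^2(1/\nu)$$
such that for every $u\in U$, some $D\in\mathcal D$ satisfies
$$\{i\in J\mid|u_i|>\rho/2\}\subset D\subset\{i\in J\mid|u_i|>\rho/4\}.$$

*Lemma 2.3:* For every $\zeta\in[0,\infty)^t$,
$$\mathbb E\sup_{u\in U}\Big[\sum_{i\notin I}\zeta_i^{q-1}|u_i|\mathbf 1_{\{|u_i|>\zeta_i\}}-4^{q+1}\sum_{i\in I}|u_i|^q\mathbf 1_{\{|u_i|>\zeta_i/4\}}\Big]\le C\,\mathcal E(\zeta).$$

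*Proof:* For dyadic $s$, let $J_s=\{i\mid s/2<\zeta_i\le s\}$. Below, $(s,\rho)$ ranges over the dyadic pairs with $s\le\rho$ and $\rho\in\mathcal S$. For each pair, apply Lemma 2.2 to $J_s$ and $\rho$, with $\nu=\eta_\rho(s/\rho)^2$. Denote the family by $\mathcal D_{s,\rho}$, and the member assigned to $u$ by $D_{s,\rho}$.

In the first sum, the indices with $|u_i|^q\le\varepsilon$ contribute at most $\varepsilon t$. Every other nonzero term has $i\in J_s$ and $\rho/2<|u_i|\le\rho$ for one of our pairs. Hence the first sum is at most
$$\varepsilon t+\sum_{s,\rho}s^{q-1}\rho\,|D_{s,\rho}\setminus I|.$$
If $i\in D_{s,\rho}$, then $s$ is determined by $i$, and $4|u_i|>\rho\ge s\ge\zeta_i$. Using $s^{q-1}\rho\le\rho^q$ and summing a geometric series in $\rho$,
$$2\sum_{s,\rho}s^{q-1}\rho\,|D_{s,\rho}\cap I|\le4^{q+1}\sum_{i\in I}|u_i|^q\mathbf 1_{\{|u_i|>\zeta_i/4\}}.$$
For a fixed set $D$,
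$$\mathbb E\,e^{(|D\setminus I|-2|D\cap I|)/4}=\big((e^{1/4}+e^{-1/2})/2\big)^{|D|}\le1.$$
By (2.2), the expectation in the lemma is therefore at most $\varepsilon t+4\sum_{s,\rho}s^{q-1}\rho\log|\mathcal D_{s,\rho}|$.

It remains to sum the two terms of Lemma 2.2. First,
$$s^{q-1}\rho\,\nu=\frac s\rho\,s^q\eta_\rho\le\frac s\rho\Big(\varepsilon+\frac\varepsilon rs^q\Big),$$
so the terms containing $|J_s|$ contribute at most $C(\varepsilon t+(\varepsilon/r)\sum_i\zeta_i^q)$. Second, writing $s=2^{-j}\rho$, the entropy terms contribute at most
$$C\sum_{\rho\in\mathcal S}\rho^qH(\rho/16)\sum_{j\ge0}2^{-j(q-1)}\log^2(4^j/\eta_\rho).$$
Since $q>1$, this is at most $C\Gamma$. □

## III. Controlling the Leave-One-Out Loss

If the residual is $\xi$ and the prediction moves by $au$, the loss decreases by $a\Delta_a(u,\xi)$, where
$$\Delta_a(u,\xi)=a^{-1}\big(|\xi|^q-|\xi-au|^q\big),\qquad 0<a\le1.$$
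Define the linear part and the remainder by
$$\Lambda(u,\xi)=q\operatorname{sgn}(\xi)|\xi|^{q-1}u,\qquad B=\Lambda-\Delta_1 .$$

*Lemma 3.1:* There are $0<c_0\le1\le C_0$ and $\kappa>0$, depending only on $q$, such that

1) $c_0b\le B\le C_0b$;
2) $\Delta_1+\kappa b\le\Delta_{1/2}\le\Lambda-\kappa b$;
3) $\Delta_a\ge\Lambda-C_0a^{\min\{1,q-1\}}b$ for $0<a\le1$;
4) on $[-1,1]^2$, we have $b\le1$ and $\Lambda^2+\Delta_{1/2}^2\le Cb$.

*Proof:* Note that $\Delta_a=\Lambda-B(au,\xi)/a$. For 1) and 2), it suffices to show that each of
$$B(u,\xi),\qquad B(u/2,\xi),\qquad B(u,\xi)-2B(u/2,\xi)$$
lies between two positive multiples of $b(u,\xi)$. This is clear for $\xi=0$. Otherwise, homogeneity and symmetry allow us to take $\xi=1$. By strict convexity, each of the three ratios to $b(u,1)$ is positive and continuous for $u\ne0$. Each has a finite positive limit as $u\to0$, by Taylor's formula, and also as $|u|\to\infty$, since $q>1$. This proves 1) and 2).

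Part 3) follows from 1) and $b(au,\xi)\le a^{\min\{2,q\}}b(u,\xi)$. For 4), put $v=\max\{|u|,|\xi|\}\le1$. Then $b\le v^q\le1$. Both $|\Lambda|$ and $|\Delta_{1/2}|$ are at most $C|u|v^{q-1}$, and $u^2v^{2q-2}=bv^q\le b$. □

The next theorem compares the performance of arbitrary fits on their own subsamples with that of their average on the omitted points.

*Theorem 3.2:* There are $\kappa_1,c,C_1>0$, depending only on $q$, such that the following holds whenever $\varepsilon\le cr$. Assign to each $I\subset[t]$ any vector $u^I\in U$, and put $\bar u_i=\mathbb E[u_i^I\mid i\notin I]$. Then
$$\sum_{i=1}^t(\Lambda-\kappa_1b)(\bar u_i,\xi_i)\ge2\,\mathbb E\sum_{i\in I}\Delta_{1/2}(u_i^I,\xi_i)-C_1\mathcal E(\xi).$$

*Proof:* Let $K\ge4$ be a constant to be chosen. Constants denoted by $C_K$ depend on $K$ and $q$. Let $v_i^I$ be the truncation of $u_i^I$ to $[-K|\xi_i|,K|\xi_i|]$, and put
$$\bar v_i=\mathbb E[v_i^I\mid i\notin I],\qquad\zeta_i=\max\{K|\xi_i|,|\bar u_i|/2\},$$
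$$M_i=\zeta_i^{q-1}\,\mathbb E\big[|u_i^I|\mathbf 1_{\{|u_i^I|>\zeta_i\}}\bigm|i\notin I\big],\qquad W_i=|\xi_i|^{q-2}\,\mathbb E[(v_i^I)^2\mid i\notin I],$$
with $W_i=0$ if $\xi_i=0$. The vector $\zeta$ does not depend on $I$. We claim that
$$|\Lambda(\bar u_i-\bar v_i,\xi_i)|\le3qK^{1-q}M_i,\qquad b(\bar u_i,\xi_i)\le C_K(W_i+M_i),\qquad\zeta_i^q\le K^q|\xi_i|^q+M_i. \tag{3.1}$$

To verify this, drop the index $i$. Suppose first that $|\bar u|>2K|\xi|$. Then $2\zeta=|\bar u|\le\zeta+\zeta^{1-q}M$, so $\zeta^q\le M$. Moreover, $b(\bar u,\xi)=(2\zeta)^q$, $|\xi|\le\zeta/K$, and $|\bar u-\bar v|\le3\zeta$. These facts give (3.1).

Now suppose that $|\bar u|\le2K|\xi|$, so that $\zeta=K|\xi|$ and the third inequality is trivial. If $\xi=0$, all three left-hand sides vanish. Otherwise, $|u^I-v^I|\le|u^I|\mathbf 1_{\{|u^I|>\zeta\}}$ gives $|\xi|^{q-1}|\bar u-\bar v|\le K^{1-q}M$, which implies the first inequality. Since $|\bar u-\bar v|\le3K|\xi|$, Jensen's inequality yields
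$$b(\bar u,\xi)\le C_K|\xi|^{q-2}\bar u^2\le C_K|\xi|^{q-2}\big(\bar v^2+|\xi|\,|\bar u-\bar v|\big)\le C_K(W+M).$$
This proves (3.1).

Put $S=2\,\mathbb E\sum_{i\in I}b(u_i^I,\xi_i)$. We will use the identity $\sum_i\mathbb E[V_i\mid i\notin I]=2\,\mathbb E\sum_{i\notin I}V_i$.

If $|u_i|>\zeta_i/4$, then $|u_i|>|\xi_i|$ and hence $|u_i|^q=b(u_i,\xi_i)$. Lemma 2.3 and the third inequality in (3.1) thus give
$$\sum_iM_i\le4^{q+1}S+C\mathcal E(\zeta)\le4^{q+1}S+C_K\mathcal E(\xi)+C\frac\varepsilon r\sum_iM_i.$$
When $C\varepsilon/r\le1/2$, the last term can be absorbed, and
$$\sum_iM_i\le2\cdot4^{q+1}S+C_K\mathcal E(\xi). \tag{3.2}$$

Let $\chi$ denote truncation to $[-K,K]$. Lemma 2.1, with $\phi=q\chi$ and $a=\kappa/4$, gives
$$\sum_i\Lambda(\bar v_i,\xi_i)\ge2\,\mathbb E\sum_{i\in I}\Lambda(v_i^I,\xi_i)-\frac\kappa4S-C_K\mathcal E(\xi). \tag{3.3}$$
Apply it again with $\phi=-\chi^2$ and $a=1$. Since $|\xi|^q\chi(u/\xi)^2\le K^2b(u,\xi)$,
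$$\sum_iW_i\le(K^2+1)S+C_K\mathcal E(\xi). \tag{3.4}$$
Also, $u_i^I\neq v_i^I$ only if $|u_i^I|>K|\xi_i|$, so $|\Lambda(u_i^I-v_i^I,\xi_i)|\le qK^{1-q}b(u_i^I,\xi_i)$. Combining this with (3.1)–(3.3),
$$\sum_i\Lambda(\bar u_i,\xi_i)\ge2\,\mathbb E\sum_{i\in I}\Lambda(u_i^I,\xi_i)-\Big(\frac\kappa4+qK^{1-q}(1+6\cdot4^{q+1})\Big)S-C_K\mathcal E(\xi).$$
Fix $K$, depending only on $q$, so that the expression multiplying $S$ is at most $\kappa/2$.

By (3.1), (3.2), and (3.4), $\sum_ib(\bar u_i,\xi_i)\le C'(S+\mathcal E(\xi))$, where $C'$ depends only on $q$. With $\kappa_1=\kappa/(2C')$, we conclude that
$$\sum_i(\Lambda-\kappa_1b)(\bar u_i,\xi_i)\ge2\,\mathbb E\sum_{i\in I}(\Lambda-\kappa b)(u_i^I,\xi_i)-C_1\mathcal E(\xi).$$
Part 2) of Lemma 3.1 completes the proof. □

## IV. Upper Bounds on the Sample Complexity

By Lemma 3.1, we can fix $0<\alpha\le1$, depending only on $q$, such that
$$\Delta_\alpha\ge\Lambda-\kappa_1b/3. \tag{4.1}$$

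One *step* of the rule takes a function $f:\Omega\to[0,1]$ and observations $Z_i=(X_i,Y_i)$, $i\le2m$. For $I\subset[2m]$, let $g_I$ be the first element, in a fixed enumeration of $G$, for which
$$\sum_{i\in I}\Big|Y_i-\frac{f(X_i)+g(X_i)}2\Big|^q$$
is within $1$ of its infimum over $g\in G$. The step returns
$$f^+=(1-\alpha)f+\frac\alpha m\sum_{t=m+1}^{2m}\bar g_t,\qquad\text{where}\quad\bar g_t=2^{-(t-1)}\sum_{I\subset[t-1]}g_I.$$

Put $\lambda=(1-\alpha/2)^{-1/2}$ and $m_k=\lceil\lambda^k\rceil$. Given $n$ observations, let $k^*\ge0$ be the largest integer with $2(m_1+\dots+m_{k^*})\le n$. Start from any $f_0\in G$, and obtain $f_k$ from $f_{k-1}$ by one step on a fresh block of $2m_k$ observations. The rule returns $\hat f=f_{k^*}$, which belongs to $\operatorname{conv}(G)$.

The following bound needs no assumption on the growth rate of $H$.

*Theorem 4.1:* There are $c,C>0$, depending only on $q$, such that the following holds for every class $G$. If $R^*\le r\le1$, $0<\varepsilon\le cr$, and $0<\delta\le1/4$, then with probability at least $1-\delta$,
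$$R(\hat f)\le R^*+C\Big(\varepsilon+\frac{\Gamma(\varepsilon,r)+\log(1/\delta)}n\Big).$$

We first record a standard martingale inequality, and then analyze a single step.

*Lemma 4.2:* Let $(W_j),(V_j)$ be finite sequences of bounded random variables adapted to a filtration, and let $\mathbb E_{j-1}$ denote conditional expectation given the past. Suppose that $|W_j|\le A$ and $W_j^2\le AV_j$ for some $A>0$. Then, for every $z>0$, with probability at least $1-e^{-z}$,
$$\sum_jW_j\le\sum_j\mathbb E_{j-1}(W_j+V_j)+Az.$$

*Proof:* Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\mathbb E_{j-1}e^{W_j/A}\le\exp(\mathbb E_{j-1}(W_j+V_j)/A)$. Apply Markov's inequality to the resulting exponential supermartingale. □

*Lemma 4.3:* Let $\varepsilon\le cr$, with $c$ as in Theorem 3.2. Fix $f:\Omega\to[0,1]$, $g\in G$, and $z\ge1$. With probability at least $1-3e^{-z}$,
$$R(f^+)-R(g)\le(1-\alpha)\big(R(f)-R(g)\big)+C\Big(\varepsilon+\frac\varepsilon rR(f)+\frac{\Gamma+z}m\Big).$$

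*Proof:* Put $\xi_i=Y_i-f(X_i)$ and $h_j=\Lambda-j\kappa_1b/3$ for $j=1,2,3$. For $m<t\le2m$, consider the pair
$$T_t=\big(\bar g_t(X_t)-f(X_t),\,\xi_t\big).$$
All sums over $t$ are over this range. We apply Lemma 4.2 three times. Each time, part 4) of Lemma 3.1 shows that $A$ may be taken to depend only on $q$.

First, reveal the observations in increasing order, and take $W_t=h_2(T_t)$ and $V_t=\kappa_1b(T_t)/3$. The function $\bar g_t$ depends only on $Z_1,\dots,Z_{t-1}$, so (4.1) gives
$$\mathbb E_{t-1}h_1(T_t)\le\alpha^{-1}\big(R(f)-R((1-\alpha)f+\alpha\bar g_t)\big).$$
By the convexity of $R$, with probability at least $1-e^{-z}$,
$$\sum_th_2(T_t)\le\frac m\alpha\big(R(f)-R(f^+)\big)+Cz. \tag{4.2}$$

Second, let $\mathcal G_t$ be the $\sigma$-field of events determined by $Z_1,\dots,Z_{2m}$ and invariant under permutations of the first $t$ observations. These $\sigma$-fields increase as $t$ decreases. Since $\bar g_t$ is symmetric in $Z_1,\dots,Z_{t-1}$, the pair $T_t$ is $\mathcal G_{t-1}$-measurable. Apply Lemma 4.2 in decreasing order of $t$, with $W_t=-h_2(T_t)$ and the same $V_t$. With probability at least $1-e^{-z}$,
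$$\sum_t\mathbb E[h_3(T_t)\mid\mathcal G_t]\le\sum_th_2(T_t)+Cz. \tag{4.3}$$

Conditioning on $\mathcal G_t$ amounts to averaging over permutations of $[t]$. Therefore,
$$\mathbb E[h_3(T_t)\mid\mathcal G_t]=\frac1t\sum_{i\le t}h_3(\bar u_i,\xi_i),$$
where $\bar u$ is the vector of Theorem 3.2 for $u_i^I=g_I(X_i)-f(X_i)$, $I\subset[t]$. Put $u_i^*=g(X_i)-f(X_i)$. The choice of $g_I$ implies
$$\sum_{i\in I}\Delta_{1/2}(u_i^I,\xi_i)\ge\sum_{i\in I}\Delta_{1/2}(u_i^*,\xi_i)-2.$$
Set $Q_i=\Delta_{1/2}(u_i^*,\xi_i)-C_1(\varepsilon/r)|\xi_i|^q$. Theorem 3.2 now gives
$$\mathbb E[h_3(T_t)\mid\mathcal G_t]\ge\frac1t\sum_{i\le t}Q_i-C_1\varepsilon-\frac{C_1\Gamma+4}t .$$
Summing over $t$,
$$\sum_{i=1}^{2m}\omega_iQ_i\le\sum_t\mathbb E[h_3(T_t)\mid\mathcal G_t]+C(\varepsilon m+\Gamma+1), \tag{4.4}$$
where $\omega_i=\sum_{t=\max\{i,m+1\}}^{2m}1/t$. These weights lie in $[0,1]$ and sum to $m$.

Third, apply Lemma 4.2 with
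$$W_i=-\omega_iQ_i,\qquad V_i=\omega_i\big(\kappa b(u_i^*,\xi_i)+(\varepsilon/r)|\xi_i|^q\big).$$
These pairs are independent. We have $\Delta_{1/2}-\kappa b\ge\Delta_1$, $\mathbb E\Delta_1(u_i^*,\xi_i)=R(f)-R(g)$, and $\mathbb E|\xi_i|^q=R(f)$. Hence, with probability at least $1-e^{-z}$,
$$m\Big(R(f)-R(g)-(C_1+1)\frac\varepsilon rR(f)\Big)\le\sum_{i=1}^{2m}\omega_iQ_i+Cz. \tag{4.5}$$
Combining (4.2)–(4.5) and multiplying by $\alpha/m$ proves the claim. □

*Proof of Theorem 4.1:* Choose $g\in G$ with $R(g)\le R^*+\varepsilon\le2r$, and put $E_k=\max\{0,R(f_k)-R(g)\}$. Apply Lemma 4.3 to step $k$, conditionally on the earlier blocks, with $z_k=\log(3/\delta)+k^*-k+1$. The failure probabilities sum to at most $\delta$.

Note that $R(f_{k-1})\le2r+E_{k-1}$. Take $c$ so small that the coefficient $C\varepsilon/r$ in Lemma 4.3 is at most $\alpha/2$. Since $1-\alpha/2=\lambda^{-2}$, outside the failure events we have
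$$E_k\le\lambda^{-2}E_{k-1}+C\big(\varepsilon+(\Gamma+z_k)\lambda^{-k}\big).$$
Iterating from $E_0\le1$ gives
$$E_{k^*}\le\lambda^{-2k^*}+C\varepsilon+C\lambda^{-k^*}\sum_{j\ge0}\lambda^{-j}\Big(\Gamma+\log\frac3\delta+j+1\Big).$$
The maximality of $k^*$ implies $n\le C\lambda^{k^*}$, and the theorem follows. □

*Proof of Theorem 1.1, part 1):* Here constants may also depend on $p$. Let $0<\varepsilon'\le r$, and consider (2.1) with $\varepsilon'$ in place of $\varepsilon$. If $H(\rho)\le\gamma\rho^{-p}$ and $p\ne2$, integration shows that the bracket in (2.1) is at most $C\gamma s^{-p}\eta_s^{-\beta}$. Thus, with sums over dyadic $s$,
$$\Gamma(\varepsilon',r)\le\frac{C\gamma}{(\varepsilon')^{\beta}}\Big(r^\beta\sum_{s^q\ge r}s^{q-p}+\sum_{s^q<r}s^{q(1+\beta)-p}\Big).$$
The first sum is at most $C\Psi(r)$. Since $q(1+\beta)>p$, the second is at most $Cr^{\beta+1-p/q}\le Cr^\beta\Psi(r)$. Hence
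$$\Gamma(\varepsilon',r)\le C\gamma\Psi(r)(r/\varepsilon')^\beta .$$
Apply Theorem 4.1 with $r=\max\{L,\varepsilon\}$ and with $\varepsilon'$ a sufficiently small constant multiple of $\varepsilon$. □

## V. Lower Bounds

### A. A Family of Learning Problems

Let $c_0,C_0$ be as in Lemma 3.1. Fix $0<\tau\le\theta\le1$ such that either $\tau\le\theta/(2C_0)$ or $\tau=\theta=1$.

A *cell* is a copy of $\{-1,1\}^M$, together with a level $0<s\le1/2$ and a mass $\mu$. The numbers $M,s,\mu$ may vary from cell to cell. Let $\Omega$ consist of finitely many disjoint cells, of total mass at most $1$, and a point $x_0$ carrying the remaining mass. Within each cell, $X$ is uniformly distributed.

Let $G$ consist of the functions that equal $1/2$ at $x_0$ and have the form
$$\tfrac12+s\tau\langle a,x\rangle,\qquad\|a\|_1\le1,$$
on each cell, with $a$ chosen separately for each cell. This class is compact and convex.

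To define $Y$, choose an index $k\in[M]$ for each cell. Set $Y=1/2$ at $x_0$. On a cell, set $Y=1/2+s\omega$, where $\omega\in\{-1,1\}$ and $\mathbb E[\omega\mid X=x]=\theta x_k$. Finally, let $\ell=\sum\mu s^q$, the sum being over all cells. This is the risk of the constant function $1/2$.

*Lemma 5.1:* For every choice of indices, $R^*\le\ell(1-\theta\tau/2)$, and $R^*=0$ if $\tau=\theta=1$. Put $A=2q^2/c_0$, and suppose that every cell satisfies
$$M\ge(A\theta/\tau)^4,\qquad n\mu\theta^2\le\tfrac12\log M. \tag{5.1}$$
Then for every rule, there is a choice of indices for which
$$\Pr\{R(\hat f)\ge R^*+\ell\theta\tau/4\}\ge1/2 .$$

*Proof:* Consider a function of the form $1/2+sh$ on a cell, with $|h|\le1$. Its conditional risk on the cell is $s^q\,\mathbb E|1-\omega h(X)|^q$. Let $\|h\|$ be the $L_2$ norm for the uniform measure on the cell, and let $h_k$ be the inner product of $h$ with the $k$th coordinate function. By part 1) of Lemma 3.1,
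$$1-q\theta h_k+c_0\|h\|^2\le\mathbb E|1-\omega h(X)|^q\le1-q\theta h_k+C_0\|h\|^2. \tag{5.2}$$
Take $h=\tau x_k$ in every cell. If $\tau\le\theta/(2C_0)$, the right-hand side is at most $1-\theta\tau/2$. If $\tau=\theta=1$, the resulting function equals $Y$. This proves the assertions about $R^*$.

Truncating $\hat f$ on each cell can only decrease its risk, so we may assume that it has the above form. Put $\pi_k=h_k^2/\|h\|^2$, with $\pi_k=0$ if $h=0$. Bessel's inequality gives $\sum_k\pi_k\le1$. Completing the square in (5.2), we find $R(\hat f)\ge\ell-V$, where
$$V=\frac{q^2\theta^2}{4c_0}\sum\mu s^q\pi_k\ge0 .$$
The sum is over cells, each with its own true index $k$.

Choose the indices independently and uniformly. Fix one cell, and condition on the indices of the others. Let $P_k$ be the law of $(X,Y)$ when this cell has index $k$, and let $P_0$ be the law in which $\omega$ is an independent symmetric sign on this cell. The density $dP_k/dP_0$ equals $1+\theta\omega x_k$ on the cell and $1$ elsewhere, so its second moment is $1+\mu\theta^2$. Write $\mathbb E_k$ for expectation under $P_k^{\otimes n}$. By the Cauchy–Schwarz inequality and (5.1),
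$$\frac1M\sum_{k=1}^M\mathbb E_k\pi_k\le(1+\mu\theta^2)^{n/2}\Big(\frac1M\,\mathbb E_0\sum_{k=1}^M\pi_k^2\Big)^{1/2}\le M^{-1/4}\le\frac\tau{A\theta}.$$
Consequently $\mathbb EV\le\ell\theta\tau/8$. By Markov's inequality, $V\le\ell\theta\tau/4$ with probability at least $1/2$. The same then holds for some fixed choice of indices. □

### B. Choice of Parameters

*Proof of Theorem 1.1, part 2):* Constants may depend on $p$ and $q$, and the argument also applies to $p=2$. It suffices to give a class for each of the two terms of $n^*$.

We begin with the entropy term. Let $c_1>0$ be a small constant, fixed below. Choose a dyadic $s_0\le1/2$ such that
$$c_1(s_0\tau)^{-p}\ge\max\{1,4\log(A/\tau)\}\qquad\text{for all }0<\tau\le1, \tag{5.3}$$
and assume that $\varepsilon\le s_0^q/8$. Choose $\ell,\theta,\tau$ as follows.

- If $s_0^qL\le16C_0\varepsilon$, take $\ell=8\varepsilon$ and $\theta=\tau=1$.
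- Otherwise, take $\ell=s_0^qL$ and $\theta\tau=8\varepsilon/\ell$, with $\tau=\theta/(2C_0)$ if $p\le2$, and with $\theta=1$ if $p>2$.

In each case $\theta,\tau$ are admissible, $\ell\theta\tau=8\varepsilon$, $\ell\le s_0^q$, and
$$cr\le\ell\le Cr,\qquad\tau^{1-p}/\theta\ge c(r/\varepsilon)^\beta .$$

Use as levels all dyadic $s\in[\ell^{1/q},s_0]$. Put $\Sigma=\sum_ss^{q-p}$, so that $\Sigma\ge c\Psi(r)$. Give level $s$ the mass $\ell s^{-p}/\Sigma$. These masses sum to at most $1$ because $\ell\le s^q$, and the risk of the constant $1/2$ is indeed $\ell$. By Lemma 5.1, $R^*\le L$ in both cases.

Put $d_s=c_1\gamma(s\tau)^{-p}\ge1$. If $p\le2$, divide the mass of level $s$ equally among $\lceil d_s\rceil$ cells of dimension $M_0=\lceil(2AC_0)^4\rceil$. If $p>2$, use a single cell of dimension $\lceil e^{d_s}\rceil$.

The first condition in (5.1) holds by the choice of $M_0$ or by (5.3). At each level, the number of cells times $\log M$ is at least $d_s$. The second condition therefore holds whenever
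$$n\le\frac{c_1\gamma\Sigma\,\tau^{-p}}{2\ell\theta^2}=\frac{c_1\gamma\Sigma}{16\varepsilon}\cdot\frac{\tau^{1-p}}\theta .$$
For such $n$, every rule has excess risk at least $2\varepsilon$ with probability at least $1/2$ under one of our distributions. Hence
$$\mathcal C_G^q(\varepsilon,\delta,L)\ge c\,\gamma\Psi(r)\,\varepsilon^{-1}(r/\varepsilon)^\beta .$$

We now check the entropy condition. Fix $\rho>0$ and a probability measure on $\Omega$. It suffices to approximate each level to accuracy $\rho/2$, with respect to the conditional measure on that level. Put $y=s\tau/\rho$. If $y\le1/2$, the constant $1/2$ suffices. Suppose that $y>1/2$.

For $p\le2$, the restrictions of $G$ to level $s$ form a ball of radius $s\tau$, in the supremum norm, in an affine space of dimension at most $2M_0d_s$. The volume estimate gives a cover of log-cardinality at most $2M_0d_s\log(1+4y)$.

For $p>2$, we use Maurey's sampling argument. The function $s\tau\langle a,x\rangle$ is a convex combination of the $2M+1$ functions $0,\pm s\tau x_k$. An average of $j$ independent draws from this combination has expected squared $L_2$ error at most $(s\tau)^2/j$. Taking $j=\lceil4y^2\rceil$ gives a cover of log-cardinality at most $j\log(2M+1)\le24y^2d_s$.

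Now $d_s=c_1\gamma\rho^{-p}y^{-p}$, and the values $y>1/2$ lie in a geometric progression of ratio $2$. Summing over the levels gives, in both cases, $H(\rho)\le C'c_1\gamma\rho^{-p}$, where $C'$ does not depend on $c_1$ or $s_0$. Take $c_1=1/C'$.

For the confidence term, let $\Omega=\{x_0,x_1\}$, and let $G$ consist of the functions with $g(x_0)=1/2$ and $|g(x_1)-1/2|\le a$. Then $H(\rho)=0$ for $\rho>a$, and $H(\rho)\le\log(1+2a/\rho)$ otherwise. Thus $H(\rho)\le\rho^{-p}$ if $a$ is a small enough constant.

Give $x_1$ the mass $\mu=2\varepsilon/a^q$, which is at most $1/2$ for small $\varepsilon$. Consider the two targets in $G$ with values $1/2\pm a$ at $x_1$. With probability $(1-\mu)^n\ge e^{-2\mu n}$, the sample misses $x_1$. The output is then the same for both targets, and has risk at least $2\varepsilon$ for one of them. Hence $\mathcal C^q_G(\varepsilon,\delta,L)\ge\log(1/\delta)/(2\mu)$. □

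*Remark 5.2:* The lower bound remains true if $Y$ is required to be a function of $X$. Only the case $\theta<1$ needs attention, and a standard device applies (compare [6]). Replace $\Omega$ by $\Omega\times[N]$, with a uniform second coordinate that is ignored by $G$. The entropy and the proof of Lemma 5.1 are unchanged. Draw a target $T$ by labeling all points independently according to the conditional law of $Y$.

For fixed $n$ and $N\to\infty$, the probability of a repeated sample point tends to zero, so the law of the sample approaches that in Lemma 5.1 in total variation. Given the indices and the sample, the unobserved labels are still independent. By Chebyshev's inequality, the risks of $\hat f$ and of the comparison function in $G$ change by $o(1)$ in probability, uniformly over rules. Lemma 5.1 gave excess risk $2\varepsilon$, probability $1/2$, and $R^*<L$, so these errors do not affect the conclusion.

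## VI. Examples

In each example, $r=\max\{L,\varepsilon\}$.

*Example 6.1:* The right-continuous nondecreasing functions from $\mathbb R$ to $[0,1]$ form a convex class with $H(\rho)\le C/\rho$ [19, Theorem 2.7.5]. For every $q>1$,
$$\mathcal C_G^q(\varepsilon,\delta,L)\le\frac{C_q}\varepsilon\Big(\sqrt{\frac r\varepsilon}+\log\frac1\delta\Big),$$
and the rule returns a nondecreasing function. In the noise-free case, the order is $\varepsilon^{-1}\log(1/\delta)$ for all these losses.

*Example 6.2:* Consider the kernel machines of [14, Theorem 6.9], with eigenvalues $O(j^{-(1+a)})$ for some $a>0$. That theorem implies $H(\rho)=O(\rho^{-p})$ for every $2/(1+a)<p<2$. Truncating the functions to $[0,1]$ does not increase the entropy, and any resulting loss of convexity is harmless here. For every such $p$ and every $q\ge2$, the truncated class satisfies
$$\mathcal C_G^q(\varepsilon,\delta,L)=O\Big(\frac1\varepsilon\Big(\Big(\frac r\varepsilon\Big)^{p/2}+\log\frac1\delta\Big)\Big).$$

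## VII. Concluding Remarks

At $p=2$, the lower bound of Section V remains valid. The computation following Theorem 4.1 gives the upper bound with an extra factor $\log^2(er/\varepsilon)$ in the entropy term. We have not closed this gap.

Theorem 1.1 is sharp over all classes with a given entropy bound, and an individual class may be easier to learn. The constants deteriorate as $q\to1$, and the proof does not apply to $q=1$. Finally, the rule averages over exponentially many subsamples, and we make no claim about its computational cost.

## Appendix: Separating Level Sets

The proof below is the halving argument of Alon, Hanneke, Holzman, and Moran [3], with the counting arranged to give the stated dependence on $\nu$.

*Proof of Lemma 2.2:* Associate with $u\in U$ a pattern $\pi\in\{0,1,*\}^J$, where $\pi_i=1$ if $|u_i|>\rho/2$, $\pi_i=0$ if $|u_i|\le\rho/4$, and $\pi_i=*$ otherwise. Let $\mathcal P$ be the set of these patterns. A family $\mathcal Q$ of patterns *shatters* a set of indices if every $\{0,1\}$-vector on that set is the restriction of a member of $\mathcal Q$. Let $\operatorname{sh}(\mathcal Q)$ be the number of shattered sets. It is at least $1$ when $\mathcal Q$ is nonempty, and $0$ otherwise.

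Let $d$ be the largest size of a set shattered by $\mathcal P$. We claim that $d\le8H(\rho/16)$. Assume $d\ge1$, choose $2^d$ functions realizing all binary patterns on such a set, and use the empirical measure on the corresponding points. Where two patterns differ, the functions differ by more than $\rho/4$. Two functions in one ball of radius $\rho/16$ therefore have patterns differing in at most $d/4$ places. By Hoeffding's inequality, such a ball contains at most $2^de^{-d/8}$ of the chosen functions, which proves the claim.

For $k\ge0$ and $0<v\le1$, the number of subsets of $J$ with at most $k$ elements is at most
$$v^{-k}(1+v)^{|J|}\le v^{-k}e^{v|J|}. \tag{A.1}$$
Taking $v=\nu^2$ and $k=d$, we obtain
$$\log_2\operatorname{sh}(\mathcal P)\le k_0:=2\nu^2|J|+4d\log(1/\nu).$$

For an index $i$, let $\mathcal Q^0$ and $\mathcal Q^1$ consist of the members of $\mathcal Q$ with value $0$ and $1$ at $i$, respectively. A set shattered by either family does not contain $i$ and is shattered by $\mathcal Q$. If it is shattered by both, then $\mathcal Q$ also shatters its union with $\{i\}$. Hence
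$$\operatorname{sh}(\mathcal Q^0)+\operatorname{sh}(\mathcal Q^1)\le\operatorname{sh}(\mathcal Q).$$

Given $\pi\in\mathcal P$, start with $\mathcal Q=\mathcal P$ and scan $J$ in increasing order. At index $i$, let $y\in\{0,1\}$ maximize $\operatorname{sh}(\mathcal Q^y)$, with ties resolved in favor of $0$. If $\pi_i=1-y$, record $1-y$, replace $\mathcal Q$ by $\mathcal Q^{1-y}$, and call $i$ a *correction*. Otherwise, record $y$ and leave $\mathcal Q$ unchanged.

The family $\mathcal Q$ always contains $\pi$, and each correction at least halves $\operatorname{sh}(\mathcal Q)$. There are thus at most $k_0$ corrections. The recorded binary vector agrees with $\pi$ wherever $\pi_i\ne*$, and it is determined by the set of corrections.

Let $\mathcal D$ be the family of supports of the recorded vectors. It has the required inclusion property. By (A.1) and the inequality $2\nu\log(1/\nu)\le1$,
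$$\log|\mathcal D|\le\nu|J|+k_0\log(1/\nu)\le2\nu|J|+4d\log^2(1/\nu).$$
The bound on $d$ completes the proof. □
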